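# Controlling False Dominance by a Norm Constraint: Non-Asymptotic Bounds under First-Order Sample Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio of $d$ assets that stochastically dominates a benchmark in a sample of size $T$ need not dominate it in the population. This note shows that a bound $c$ on the tracking error controls this False Dominance error, with no slack in the dominance inequalities, provided that they are imposed at first order on a window of returns. For iid returns with exponential tails and anti-concentration, including all log-concave laws, the error probability is at most $\exp(Cd\log T-\kappa\min\{T,1/c\})$. The guarantee covers every second-order inequality above a fixed lower quantile. For elliptical laws in this class $d\log T$ improves to $d+\log T$, and a version holds under geometric mixing with a bounded conditional density. The bound is sharp for Gaussian returns with a mean-variance inefficient benchmark and a bounded window: when $C\log T\le d\le\kappa T$, the error probability passes from exponentially small to nearly one at a radius of order $1/d$, whatever the value of $T$. If only the second-order inequalities above the lower end of the window are imposed, no radius controls the error in Gaussian markets.

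**JEL Codes:** C44, C58, G11. **MSC2020:** 60E15, 62P20, 90C15.

**Keywords:** Portfolio optimization, Stochastic dominance, Norm constraint, Tracking error, False dominance classification, Phase transition.

## 1 Introduction

Optimization under stochastic dominance (SD) constraints [2] looks for a portfolio that a whole class of investors prefers to a benchmark. In practice the constraints are imposed on a sample, and the solution may violate them in the population. This is False Dominance (FD). Empirical studies such as [3] and [4] also limit the distance of the portfolio from the benchmark.

Arvanitis [1] asks whether such a limit controls the probability of FD at a fixed sample size. His bound requires a regularization term of order at least $T^{-1/d}$. It also applies only on an event on which robust versions of the inequalities already hold strictly. He leaves open the optimality of the bounds, dependent data, and relations that lead to mixed-integer programs.

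Other finite-sample approaches modify the inequalities, by a tolerance [5], a Wasserstein ball [6], or an explicit margin [7]. Corrections of order $T^{-1/2}$ often suffice; see [8]. For the unmodified inequalities, uniform deviation bounds show only that a violation is small. They do not show that it is unlikely.

This note determines when the norm constraint itself makes a violation unlikely. The sample inequalities are imposed at first order on a window of returns. The population guarantee concerns utilities that are not almost flat on that window. Let $c$ be the maximal tracking error, in units of benchmark volatility, and let
$$N:=\min\{T,1/c\}.$$

- For iid returns with exponential tails and anti-concentration, the FD probability is at most $\exp(Cd\log T-\kappa N)$. No efficiency or Slater condition is needed (Proposition 1). Under geometric mixing with a bounded conditional density, $N\ge Cd\log^2T$ suffices (Proposition 2).
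- For Gaussian returns, an inefficient benchmark and a bounded window, the FD probability is $e^{-\Theta(N)}$ when $N\ge C(d+\log T)$. It is close to one when $d\ge C(N+\log T)$ (Proposition 3).
- In Gaussian markets the restrictions still admit weakly profitable trades, and their first-order part cannot be replaced by second-order inequalities (Proposition 4).

The mechanism is as follows. A tracking error $c$ moves each observation by about $c$. First-order inequalities at thresholds further apart than this involve different observations. A portfolio must therefore pass about $N$ nearly independent checks, and $d$ weights can overfit only about $d$ of them.

The principle that many independent checks can replace a margin is familiar from scenario optimization [9] and from [10]. Here the norm constraint creates the checks. The lower bound concerns the empirical laws of adaptively chosen projections, a subject studied in [11] for $d$ proportional to $T$. Its proof borrows the idea of correction in stages from Kim and Roche [12].

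Section 2 sets out the framework. Section 3 contains the results, their proofs, and a discussion.

## 2 Stochastic dominance and portfolio choice framework

The return process $(X_t)$ is stationary with values in $\mathbb R^d$. It is observed for $t=1,\dots,T$, where $T\ge2$, and it is iid except in Proposition 2. The benchmark is $\tau$. Returns are measured from its mean and in units of its standard deviation, so $Y_t:=\tau^\top X_t-\mathbb E\tau^\top X_t$ has variance one. Time indices are dropped for a generic observation.

A portfolio is $\tau+h$, where the *trade* $h$ lies in a linear space $H\subseteq\mathbb R^d$. Its return is $Y_t+h^\top X_t$. The tracking error $\|h\|:=(\mathbb E(h^\top X)^2)^{1/2}$ is assumed to be a norm on $H$.

**Assumption 1.** There is $B\ge1$ such that, for every $\theta\in H$ with $\|\theta\|=1$:

(a) $\mathbb Ee^{|Y|/B}\le2$ and $\mathbb Ee^{|\theta^\top X|/B}\le2$;

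(b) $Y$ has a density bounded by $B$, and $\mathbb P(|\theta^\top X|\le x)\le Bx$ for all $x>0$.

Every log-concave law satisfies this with an absolute constant. Indeed, a log-concave variable $W$ with $\mathbb EW^2=1$ has $\mathbb P(|W|>x)\le e^{1-x}$ and $\mathbb P(|W|\le x)\le Cx$, and its density is at most one if it is centered; see [13] and [14].

For a nondecreasing 1-Lipschitz utility $u$, let $D(u,h):=\mathbb E[u(Y+h^\top X)-u(Y)]$, and let $D_T(u,h)$ be its sample analogue. Define
$$\zeta_t^h(z):=\mathbb 1\{Y_t\le z\}-\mathbb 1\{Y_t+h^\top X_t\le z\},\qquad G_h:=\frac1T\sum_{t=1}^T\zeta_t^h,\qquad \mu_h:=\mathbb EG_h.\tag{1}$$
Then $D_T(u,h)=\int u'G_h$ and $D(u,h)=\int u'\mu_h$.

Fix a window $[a,b]$, possibly unbounded, and $\varepsilon>0$ with $\mathbb P(a\le Y\le b)\ge\varepsilon$. Let $\mathcal U$ consist of the nondecreasing 1-Lipschitz utilities that are affine on $(-\infty,a]$ and concave on $[b,\infty)$. The condition $D_T(u,h)\ge0$ for all $u\in\mathcal U$ is equivalent to
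$$\int_{-\infty}^aG_h\ge0,\qquad G_h\ge0\ \text{ a.e. on }[a,b],\qquad \int_b^zG_h\ge0\ \text{ for all }z\ge b.\tag{2}$$
This is restricted first-order dominance, in the sense of [15], together with integrated inequalities in the tails. Ordinary first-order dominance implies it.

Let $\mathcal U_\varepsilon$ consist of those $u\in\mathcal U$ with $u'\ge\varepsilon$ a.e. on some interval $J\subseteq[a,b]$ such that $\mathbb P(Y\in J)\ge\varepsilon$. This class contains the identity. It also contains the second-order utilities $v_z(x):=-(z-x)_+$ whenever $\mathbb P(a\le Y\le z)\ge\varepsilon$. For example, if $a$ is the 1% quantile of $Y$ and $\varepsilon=0.01$, all thresholds above the 2% quantile are covered. Some exclusion of the extreme tail is known to be necessary for affirming dominance from data; see [15] and [17].

### 2.1 Norm constrained formulation of portfolio optimization

The investor maximizes an arbitrary criterion over a subset of
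$$\mathcal H_T(c):=\{h\in H:\ \|h\|\le c,\ h\text{ satisfies (2)}\}.$$
If $\|h\|\le L|h|_p$ on $H$, an $\ell_p$ constraint of radius $c/L$ defines such a subset. First-order restrictions have mixed-integer formulations; see [16].

The FD event is
$$\mathcal E(c):=\{D(u,h)<0\text{ for some }h\in\mathcal H_T(c)\text{ and some }u\in\mathcal U_\varepsilon\}.$$
It concerns all feasible trades. An upper bound on its probability therefore covers any algorithm, exact or heuristic, that returns a feasible point. Outer probability is used where needed.

## 3 Results

The first part of this section shows that sample dominance at a small tracking error requires a margin. The second part turns this into bounds on the FD probability, and the third proves their optimality.

Positive constants $\kappa$ and $C$ may change from line to line. In Sections 3.1 and 3.2 they depend only on $B$ and $\varepsilon$. The norm of $L^1(\mathbb R)$ is $\|\cdot\|_1$, and $\bar G_h:=G_h-\mu_h$. Put
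$$N_s:=\min\{T,1/s\},\qquad \omega(s):=\min\{s,\sqrt{s/T}\}=s\sqrt{N_s/T}.$$
For $\eta,s\le1$ one has $\omega(\eta s)\le\sqrt\eta\,\omega(s)$ and $\omega(s)\ge s/\sqrt T$.

### 3.1 The margin implied by the norm constraint

The first lemma is a form of Yurinskii's inequality [18].

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent random elements of $L^1(\mathbb R)$ with $\mathbb Ee^{\|\xi_i\|_1/\sigma}\le2$. If $F$ is 1-Lipschitz on $L^1(\mathbb R)$ and $x>0$, then*
$$\mathbb P\Big(F\big(\textstyle\sum_i\xi_i\big)-\mathbb EF\big(\sum_i\xi_i\big)>6\sigma(\sqrt{nx}+x)\Big)\le e^{-x}.$$

*Proof.* The $i$-th Doob martingale difference is bounded in absolute value by $W_i:=\|\xi_i\|_1+\mathbb E\|\xi_i\|_1$. This variable is independent of the past, and $\mathbb EW_i^j\le4\,j!\,\sigma^j$. For $0\le\sigma\vartheta\le1/2$, the conditional moment generating function of the difference at $\vartheta$ is thus at most $1+4\sum_{j\ge2}(\sigma\vartheta)^j\le e^{8\sigma^2\vartheta^2}$. Apply Chernoff's bound with $\sigma\vartheta=\min\{\sqrt{x/(8n)},1/2\}$. □

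The second lemma is an analogue, for paired samples, of the estimates for the mean empirical Wasserstein distance in [19].

**Lemma 2.** *Let Assumption 1 hold.*

*(i) If $\|h\|,\|\tilde h\|\le1$, then $\mathbb E\|\bar G_h-\bar G_{\tilde h}\|_1\le C\omega(\|h-\tilde h\|)$.*

*(ii) There is $\kappa_0>0$ such that $\int_a^bu'\,\mathbb E|G_h|\ge\kappa_0\,\omega(\|h\|)$ whenever $\|h\|\le\kappa_0$ and $u\in\mathcal U_\varepsilon$.*

*Proof.* (i) Let $R,\tilde R$ be the two returns, let $\delta:=\|h-\tilde h\|$, and let $r(z)$ be the probability that $z$ lies between them. Then $\mathbb E|\bar G_h(z)-\bar G_{\tilde h}(z)|\le\min\{2r(z),\sqrt{r(z)/T}\}$, and
$$\int(1+z^2)r(z)\,dz\le\mathbb E\big[|R-\tilde R|(1+R^2+\tilde R^2)\big]\le C\delta.$$
Hence $\int r\le C\delta$, and Cauchy–Schwarz gives $\int\sqrt r\le C\sqrt\delta$.

(ii) Put $s:=\|h\|$, $\Delta:=h^\top X$ and $r(z):=\mathbb P(\zeta^h(z)\ne0)$. By the density bound and Chebyshev's inequality,
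$$r(z)\le\mathbb P(|Y-z|\le s^{2/3})+\mathbb P(|\Delta|>s^{2/3})\le Cs^{2/3}.\tag{3}$$

Let $J$ be the interval associated with $u$, and let $M:=2/\sqrt\varepsilon$. Consider the event $E$ that $[Y-Ms,Y+Ms]\subseteq J$ and $\varepsilon s/(4B)\le|\Delta|\le Ms$. For small $s$,
$$\mathbb P(E)\ge\varepsilon-2BMs-\varepsilon/4-\varepsilon/4\ge\varepsilon/4.$$
The function $z\mapsto\mathbb P(E,\ \zeta^h(z)\ne0)$ is at most $\min\{r(z),2BMs\}$, and its integral over $J$ is $\mathbb E|\Delta|\mathbb 1_E$. Thus, with $C_1:=2BM$ and $\kappa_1:=\varepsilon^2/(16B)$,
$$\int_J\min\{r,C_1s\}\ge\kappa_1s.\tag{4}$$

Next, let $\xi_i$ be independent integer-valued variables with $\mathbb P(\xi_i\ne0)\le1/2$, and put $V:=\sum_i\mathbb P(\xi_i\ne0)$. Then, for every real $x$,
$$\mathbb E\Big|x+\sum_i\xi_i\Big|\ge\frac{V}{4\sqrt{1+V}}.\tag{5}$$
To see this, take independent copies $\tilde\xi_i$ and let $\nu$ count the indices with $\xi_i\ne\tilde\xi_i$. Then $\mathbb E\nu\ge V$. Symmetrization and Khintchine's inequality bound the left side below by $\mathbb E\sqrt\nu/(2\sqrt3)$. Hölder's inequality gives
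$$\mathbb E\sqrt\nu\ge(\mathbb E\nu)^{3/2}(\mathbb E\nu^2)^{-1/2}\ge\mathbb E\nu/\sqrt{1+\mathbb E\nu},$$
which proves (5).

By (3) and (5), for small $s$,
$$\mathbb E|G_h(z)|\ge\frac{r(z)}{4\sqrt{1+Tr(z)}}\ge\frac{\min\{r(z),C_1s\}}{4\sqrt{1+C_1Ts}}.$$
Integrate over $J$, where $u'\ge\varepsilon$, and use (4). □

For $\|h\|=s$, the integral $\int_a^bu'|G_h|$ has mean at least of order $s\sqrt{N_s/T}$. By Lemma 1 its fluctuations are only of order $s/\sqrt T$. Under (2) this integral is a lower bound for the sample gain $D_T(u,h)$. A dominating portfolio therefore shows a gain of order $\sqrt{N_s}$ standard errors, although no margin was requested.

### 3.2 Non-asymptotic upper bounds for the False Dominance probability

Put $d_\star:=2$ if all portfolio returns belong to one location-scale family, as they do for elliptical laws. Otherwise put $d_\star:=d$.

**Proposition 1 (Control of False Dominance).** *Suppose that the sample is iid and Assumption 1 holds. For every $c>0$, with probability at least $1-\exp\{C(d+d_\star\log T)-\kappa N\}$,*
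$$D(u,h)\ge\kappa\,\|h\|\sqrt{N/T}\qquad\text{for all }h\in\mathcal H_T(c),\ u\in\mathcal U_\varepsilon.\tag{6}$$
*In particular, $\mathbb P(\mathcal E(c))\le\exp\{C(d+d_\star\log T)-\kappa N\}$.*

*Proof.* The bound is trivial unless $N$ exceeds a large multiple of $d$. So assume that $d\le N$ and that $c\le1/N$ is small.

Call $h$ *bad* if $\|h\|\le c$ and $D(u,h)<\frac{\kappa_0}2\|h\|\sqrt{N/T}$ for some $u\in\mathcal U_\varepsilon$. This property does not depend on the sample. It suffices to bound the probability that some bad trade satisfies (2).

*Step 1: the neighborhood of one bad trade.* Fix a bad $h^0$ and a utility $u$ that witnesses this. Put $s:=\|h^0\|$. For a small constant $\eta$, define
$$\mathcal V(h^0):=\{h:\ \|h-h^0\|\le\eta s,\ \|\mu_h-\mu_{h^0}\|_1\le\eta\,\omega(s)\}.$$
The claim is that
$$\mathbb P\big(\text{some }h\in\mathcal V(h^0)\text{ satisfies (2)}\big)\le2e^{-\kappa N}.\tag{7}$$

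Consider the functional
$$\Psi(G):=\int_a^bu'|G|-\int_{\mathbb R}u'G,$$
which is 2-Lipschitz on $L^1$. If $h$ satisfies (2), then $\Psi(G_h)=-\int_{[a,b]^c}u'G_h\le0$. On the other hand, Lemma 2(ii) and $N_s\ge N$ give
$$\mathbb E\Psi(G_{h^0})\ge\kappa_0\omega(s)-D(u,h^0)\ge\kappa_0\omega(s)/2.$$
Since $\|\zeta_t^h\|_1=|h^\top X_t|$, Lemma 1 applies with $\sigma=Bs/T$. It shows that $\Psi(G_{h^0})\ge\kappa_0\omega(s)/4$ with probability at least $1-e^{-\kappa N_s}$.

To pass to the neighborhood, take nets of the ball $\|h-h^0\|\le\eta s$ with mesh $\delta_j:=2^{-j}\eta s$ and size at most $(3\cdot2^j)^d$. The net for $j=0$ is $\{h^0\}$. Link each point $h$ of net $j+1$ to a point $\tilde h$ of net $j$ within distance $\delta_j$. There are at most $e^{2(j+1)d}$ such links. Lemma 2(i), and Lemma 1 with $x=4(j+1)N_s$, show that with probability at least $1-e^{-N_s}$ all links at all levels satisfy
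$$\|\bar G_h-\bar G_{\tilde h}\|_1\le C\omega(\delta_j)+C(j+1)\delta_j\sqrt{N_s/T}.$$
Sum over $j$ and use the continuity of $h\mapsto\bar G_h$ in $L^1$. This gives $\|G_h-G_{h^0}\|_1\le C\sqrt\eta\,\omega(s)$ on $\mathcal V(h^0)$. For small $\eta$ it follows that $\Psi(G_h)>0$ throughout $\mathcal V(h^0)$, which proves (7).

*Step 2: covering.* Let $s_*:=2^{-6T}c$. Divide the range $s_*<\|h\|\le c$ into $6T$ shells of the form $s/2<\|h\|\le s$. Each shell splits into at most $C^d(CT)^{d_\star}$ cells on which $h$ varies by at most $\eta s/2$ and $\mu_h$ varies by at most $\eta s/(2\sqrt T)$ in $L^1$.

For $d_\star=d$ this follows from $\|\mu_h-\mu_{\tilde h}\|_1\le\|h-\tilde h\|$. In a location-scale family, $\|\mu_h-\mu_{\tilde h}\|_1$ is at most the absolute difference of the means plus that of the standard deviations. Each of these two parameters ranges over an interval of length $2s$.

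Choose a bad $h^0$ in every cell that contains one. The cell lies in $\mathcal V(h^0)$, so (7) applies to it.

*Step 3: very small trades.* Let $M_T:=\max_t\sup_{\|\theta\|=1}|\theta^\top X_t|$, and note that $\mathbb EM_T^2\le Td$. Outside an event of probability $Tde^{-2T}+CT^2e^{-T}$, one has $M_T\le e^T$, and the $Y_t$ are more than $e^{-T}$ away from each other and from $a$ and $b$.

In that case, for $\|h\|\le s_*$, the segments joining $Y_t$ to $Y_t+h^\top X_t$ are disjoint and avoid $a$ and $b$. The restrictions (2) then read
$$\sum_{Y_t<a}h^\top X_t\ge0,\qquad h^\top X_t\ge0\ \text{ if }Y_t\in[a,b],\qquad\sum_{b<Y_t\le z}h^\top X_t\ge0\ \text{ for }z\ge b.$$
They depend only on the direction of $h$.

Within the set of directions of bad trades of norm at most $s_*$, take an $\eta$-net of size at most $C^d$. For each net point $\theta^0$ choose a bad $h^0=s\theta^0$ with $s\le s_*$. Suppose that a trade of norm at most $s_*$ satisfies (2), and that its direction $\theta$ is within $\eta$ of $\theta^0$. Then $s\theta$ also satisfies (2). Moreover $s\theta\in\mathcal V(h^0)$, because $\omega(s)=s$ here.

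A union bound over the neighborhoods in Steps 2 and 3 completes the proof. □

The FD probability is thus at most $\alpha$ as soon as both $T$ and $1/c$ exceed $C(d+d_\star\log T+\log(1/\alpha))$. The required sample size is linear in $d$ for elliptical laws satisfying Assumption 1, and of order $d\log d$ in general. The complexity of the utility class does not enter, because one witness suffices for each bad trade.

In [1] regularization is interpreted as a positive slack $\xi\|h\|$ in the dominance inequalities. Inequality (6) derives such a slack in the population, with $\xi=\kappa\min\{1,(cT)^{-1/2}\}$. It also applies to the non-concave members of $\mathcal U_\varepsilon$, including the S-shaped ones.

The effect survives temporal dependence.

**Proposition 2 (Dependent data).** *Let Assumption 1 hold. Suppose that the $\beta$-mixing coefficients of $(X_t)$ satisfy $\beta(j)\le Be^{-j/B}$, and that $Y_t$ has a conditional density bounded by $B$ given $(X_j)_{j<t}$. If $N\ge Cd\log^2T$, then (6) holds with probability at least $1-1/T$.*

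*Proof.* Choose $q=\lceil C\log T\rceil$ so that $2T\beta(q)\le T^{-2}$. Split the sample into alternating long and short blocks, of lengths $m:=Lq$ and $q$, starting with a long one. The last block may be incomplete. The integer constant $L$ is chosen below. The constant in the hypothesis is chosen afterwards, so that $m/T$ and $mc^{2/3}$ are as small as required.

The joint law of $n$ blocks separated by at least $q$ observations is within $n\beta(q)$, in total variation, of the product of their laws [20]. Each exceptional event obtained from Lemma 1 below involves only long blocks or only short blocks. At a total cost of $T^{-2}$, each family may therefore be treated as independent.

Fix $h$ with $s:=\|h\|\le c$, and drop it from the notation. For $t<t'$,
$$\int(1+z^2)\,\mathbb P\big(\zeta_t(z)\zeta_{t'}(z)\ne0\big)\,dz\le Cs^{5/3}.\tag{8}$$
Indeed, $\int(1+z^2)|\zeta_t|$ is a function of $X_t$ with $L^2$ norm at most $Cs$. The two segments can meet only if $|Y_{t'}-Y_t|\le2s^{2/3}$, or if one of them is longer than $s^{2/3}$. The first case is bounded through the conditional density. The second is bounded through Assumption 1(a) and Cauchy–Schwarz.

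Write $G=G^{\rm long}+G^{\rm short}$. The short blocks contain at most $T/L$ observations, so (8) gives $\int(1+z^2)\operatorname{Var}G^{\rm short}(z)\,dz\le Cs/(LT)$. As in Lemma 2(i),
$$\mathbb E\|G^{\rm short}-\mathbb EG^{\rm short}\|_1\le C\omega(s)/\sqrt L.$$

Let $m\tilde r(z)$ be the probability that the sum of $\zeta_t(z)$ over a complete long block is nonzero. By (3) it is at most $1/2$. The sum is nonzero when exactly one term is, so (8) gives $\int(r-\tilde r)\le Cms^{5/3}$, while $\tilde r\le r$. Thus (4) holds for $\tilde r$ with $\kappa_1/2$. Apply (5) to the block sums, for which $V\ge T\tilde r/4$. For $u\in\mathcal U_\varepsilon$ this yields
$$\int_a^bu'\,\mathbb E|G^{\rm long}+\mathbb EG^{\rm short}|\ge\kappa_2\,\omega(s).$$
The constants in the last two displays do not depend on $L$.

Define bad trades with $\kappa_2$ in place of $\kappa_0$, and note that
$$\Psi(G)\ge\Psi(G^{\rm long}+\mathbb EG^{\rm short})-2\|G^{\rm short}-\mathbb EG^{\rm short}\|_1.$$
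By Jensen's inequality, Lemma 1 applies to each family of blocks with $\sigma=Bms/T$ and $n\le2T/m$. For large $L$, a given bad trade therefore has $\Psi(G)\ge\kappa_2\omega(s)/4$, outside two exceptional events of probability at most $e^{-\kappa N/m}$ each.

Finally, $M_T\le T^2$ with probability at least $1-T^{-2}$. On that event, $\|\tilde h-h\|\le sT^{-3}$ implies $\|G_{\tilde h}-G_h\|_1\le\omega(s)/\sqrt T$. Repeat Steps 2 and 3 of the preceding proof with these balls in place of $\mathcal V$. At most $e^{Cd\log T}$ balls are needed, and the spacing estimate in Step 3 follows from the conditional density bound. The total failure probability is at most $e^{Cd\log T-\kappa N/m}+CT^{-2}\le1/T$. □

### 3.3 Optimality of the bounds

From here on the sample is iid Gaussian with a nonsingular covariance matrix, $d\ge4$, and $H$ is the space of zero-cost trades. The window is bounded, and $R:=\max\{|a|,|b|\}+2$. Constants may also depend on $a$ and $b$, and $C_\alpha$ may depend on a level $\alpha\in(0,1)$.

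**Assumption 2.** There are $h_1,h_2\in H$, of norm at most $B$, for which $(\mathbb Eh^\top X,\operatorname{Cov}(h^\top X,Y))$ equals $(1,0)$ and $(0,1)$ respectively.

This holds for some $B$ exactly when the expected returns are not all equal and the benchmark is off the mean-variance frontier. Adding assets does not increase $B$.

Order statistics are denoted by $U_{(1)}\le\dots\le U_{(T)}$. The Euclidean and maximum norms on $\mathbb R^T$ are $|\cdot|$ and $|\cdot|_\infty$.

**Lemma 3.** *Let $(U_t,V_t)_{t\le T}$ be iid Gaussian pairs with standard marginals and $\mathbb E(U-V)^2\le\eta^2\le1$.*

*(i) For $0\le v\le1$,*
$$\mathbb E\,\#\{i:\ |U_{(i)}|\le R+1,\ U_{(i)}-V_{(i)}>v\}\le CTe^{-\kappa v/\omega(\eta)}.$$

*(ii) For $0<x\le1/2$, with probability at least $1-C\omega(\eta)/x-C/T$,*
$$\frac1T\sum_t\big[u(V_t+x)-u(U_t)\big]\ge\kappa x$$
*for $u=\min\{\cdot,a\}$ and for every $u=\min\{\max\{\cdot,b\},z\}$ with $z\ge b+1$.*

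*Proof.* (i) Suppose first that $T\eta\le1$, so $\omega(\eta)=\eta$. By convexity, the sorted pairing minimizes $\sum_te^{|U_t-V_t|/\eta}$ over all pairings. Markov's inequality gives the claim.

Now let $T\eta>1$. Condition on $U_t=z$, where $|z|\le R+1$, and let $i$ be its rank. If $V_{(i)}<z-v$, then
$$\sum_{j\ne t}\big(\mathbb 1\{U_j\le z\}-\mathbb 1\{V_j<z-v\}\big)\le0.$$
Each summand has mean between $\kappa v$ and $v$. Since $U+V$ and $U-V$ are independent, $z$ lies between $U$ and $V$ with probability at most $C\eta$. The second moment of a summand is thus at most $C\eta+v$. Bernstein's inequality gives the bound $\exp\{-\kappa Tv^2/(\eta+v)\}$. This is at most $Ce^{-\kappa v/\omega(\eta)}$, because $\omega(\eta)=\sqrt{\eta/T}\ge1/T$. Sum over $t$.

(ii) With probability at least $1-C/T$, each of $(-\infty,a-1]$ and $[b,b+1/2]$ contains at least $2\kappa T$ of the $V_t$. The shift by $x$ then raises each average utility by at least $2\kappa x$. Before the shift, the averages for $U$ and $V$ differ by at most the $L^1$ distance between their empirical distribution functions. By the proof of Lemma 2(i), this distance has mean at most $C\omega(\eta)$. Apply Markov's inequality. □

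**Proposition 3 (The critical radius).** *In the Gaussian setting above, let Assumption 2 hold, and let $c>0$.*

1. *If $T\ge C_\alpha$ and $d\ge C_\alpha(N+\log T)$, then $\mathbb P(\mathcal E(c))\ge1-\alpha$. In fact, with this probability $\mathcal H_T(c)$ contains a portfolio whose return is distributed as the benchmark return minus a positive constant.*
2. *If $T\ge C$, then for every $d\ge4$,*
$$\exp\{-C(N+\log T)\}\le\mathbb P(\mathcal E(c))\le\exp\{C(d+\log T)-\kappa N\}.$$

*Proof.* The upper bound is Proposition 1. For the lower bounds, set
$$s:=\min\Big\{\frac c{3B},\frac1{\log T}\Big\},\quad \omega:=\omega(s),\quad K:=\lceil\log_2\log T\rceil,\quad \eta_k:=16^{-k}s,\quad \sigma_k^2:=1-\sum_{j=k+1}^K\eta_j^2.$$
Then $\log T\le N_s\le C(N+\log T)$, and $s$ is small for large $T$. A scalar added to a vector is added to each coordinate.

*Step 1: a family of inferior portfolios.* Let $H_0$ be the space of trades with zero mean and zero covariance with $Y$. It has dimension $n:=d-3$. By projection, take $h_1$ and $h_2$ orthogonal to $H_0$. The returns of $H_0$ are then independent of $(Y,h_1^\top X,h_2^\top X)$.

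Put $h_0:=-\omega h_1-\gamma h_2$. The variance of $Y+h_0^\top X$ is at least $1$ at $\gamma=0$, and at most $1-2s+4B^2s^2<\sigma_0^2$ at $\gamma=s$. Fix $\gamma\in[0,s]$ at which it equals $\sigma_0^2$. For every $\tilde h\in H_0$ with $\|\tilde h\|^2=1-\sigma_0^2$, the trade $h_0+\tilde h$ has norm at most $c$, and its portfolio has return $\mathcal N(-\omega,1)$. It suffices to make one of these trades satisfy (2).

*Step 2: correction in stages.* Say that $S\in\mathbb R^T$ *passes* if (2) holds with $S_t$ as the portfolio returns. Increasing coordinates preserves this property. In this step $Y$ denotes the vector $(Y_t)$.

Put $w^0_t:=Y_t+h_0^\top X_t+\omega$. Let $g^1,\dots,g^K$ be independent standard Gaussian vectors in $\mathbb R^T$, independent of $(Y,w^0)$. Define recursively $V^k:=w^{k-1}+\eta_kg^k$, and let $w^k$ be the rearrangement of $\sigma_kY$ whose coordinates are ordered like those of $V^k$. With $\Gamma^k:=w^k-V^k$ and $V^*:=w^0+\sum_k\eta_kg^k$,
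$$w^K=V^*+\sum_{k=1}^K\Gamma^k,\tag{9}$$
and $w^K$ is a permutation of $Y$.

The pairs $(Y_t,V^1_t/\sigma_1)$ satisfy the hypothesis of Lemma 3 with $\eta=C\eta_1$. For $k\ge2$, undo the permutation that defines $w^{k-1}$. This permutation is independent of $g^k$, and $\sigma_{k-1}^2+\eta_k^2=\sigma_k^2$. So $Y$ and the relabeled $V^k/\sigma_k$ satisfy the hypothesis with $\eta=C\eta_k$.

Let $E$ be the event that $|Y|_\infty$, $|w^0-Y|_\infty/s$ and all $|g^k|_\infty$ are at most $C\sqrt{\log T}$. Then $\mathbb P(E)\ge1-1/T$. Sorting is a contraction in the maximum norm, so $|\Gamma^k|_\infty\le C\eta_k\sqrt{\log T}$ on $E$. Hence, on $E$ and for large $T$,
$$|\Gamma^k|_\infty\le\tfrac12,\qquad|w^k-Y|_\infty\le\tfrac12,\qquad|V^*-Y|_\infty\le\tfrac12.\tag{10}$$

Let $I:=\{t:|Y_t|\le R\}$. Since $\omega(C\eta_k)\le C4^{-k}\omega$, Lemma 3(i) and (10) give, for all $v\ge0$,
$$\mathbb E\big[\#\{t\in I:\Gamma^k_t>v\}\,\mathbb 1_E\big]\le CTe^{-\kappa4^kv/\omega}.$$
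For a large constant $A$, define the excess $e^k_t:=(\Gamma^k_t-A2^{-k}\omega)_+\mathbb 1\{t\in I\}$. The last bound implies
$$\mathbb E\big[|e^k|^2\mathbb 1_E\big]\le CT\omega^216^{-k}\exp(-\kappa A2^k),\qquad \mathbb P(e^K\ne0,\ E)\le CT^{1-\kappa A}.$$

Put $\ell_k:=48A\sqrt{N_s}\,2^{-(k-1)/2}$. Since $T\omega^2=s^2N_s$, Markov's inequality gives, for $k<K$,
$$\mathbb P\big(|e^k|>\eta_{k+1}\ell_{k+1},\ E\big)\le C\,32^k\exp(-\kappa A2^k).$$
The sum of these bounds tends to zero as $A\to\infty$.

Let $f_1$ be the constant positive unit vector. Let $f_{k+1}:=e^k/|e^k|$, or $f_{k+1}:=f_1$ if $e^k=0$. Each $f_k$ is a nonnegative unit vector determined by $Y,w^0,g^1,\dots,g^{k-1}$. Define
$$S:=w^0-\omega+\sum_{k=1}^K\eta_k(g^k+\ell_kf_k).\tag{11}$$
Every coordinate of $\eta_1\ell_1f_1$ equals $3A\omega$. So, outside the exceptional events above,
$$S\ge V^*+2A\omega+\sum_{k=1}^Ke^k.$$

By (9), $S_t\ge w^K_t$ for $t\in I$. Let $|z|\le R-1$. By (10), $Y_t>R$ implies $S_t>z$, and $Y_t<-R$ implies $w_t^K\le z$. Thus $S_t\le z$ implies $w^K_t\le z$ for every $t$. This proves the first-order inequalities on $[a,b+1]$.

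The remaining inequalities of (2) follow from Lemma 3(ii), applied to $(Y_t,V^*_t)$ with $\eta=Cs$ and $x=A\omega$. Choosing first $A$ and then $T$ large, $S$ passes with probability at least $1-\alpha/2$.

*Step 3: proof of part 1.* From an orthonormal basis of $H_0$ take disjoint groups of sizes $n_k:=\lfloor n2^{-k}\rfloor$, for $k\le K$. Their sample returns form independent standard Gaussian matrices $Z_k$ of size $T\times n_k$. Let $\nu_k$ be auxiliary independent standard normals. Define successively
$$\chi_k:=|Z_k^\top f_k|,\qquad\theta_k:=Z_k^\top f_k/\chi_k,\qquad g^k:=(\mathrm{Id}-f_kf_k^\top)Z_k\theta_k+\nu_kf_k.$$
Given the earlier stages, $Z_k^\top f_k$ is independent of $(\mathrm{Id}-f_kf_k^\top)Z_k$. Hence $g^k$ is standard Gaussian and independent of those stages, as Step 2 requires. Moreover, $\chi_k^2$ is chi-squared with $n_k$ degrees of freedom, and
$$Z_k\theta_k=g^k+(\chi_k-\nu_k)f_k.\tag{12}$$

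Note that $N_s\ge2^{K-1}$. If $n\ge CA^2N_s$, then $n_k\ge16\ell_k^2$ and $n_k\ge A^22^{K-k}$. Therefore, for large $A$,
$$\sum_k\mathbb P(\chi_k-\nu_k<\ell_k)\le\sum_k2e^{-\kappa n_k}\le\alpha/2.$$
Regard each $\theta_k$ as a unit trade in $H_0$. The trade $h_0+\sum_k\eta_k\theta_k$ belongs to the family of Step 1. With probability at least $1-\alpha$, its return vector is at least $S$, and $S$ passes.

*Step 4: proof of the lower bound in part 2.* Take $\alpha=1/2$, and fix one trade of the family in Step 1. Jointly with $Y$, its return vector has the law of $w^0-\omega+\sum_k\eta_kg^k$.

Let $\mathsf P$ be the law of $(Y,w^0,(g^k)_k)$, and let $\mathsf Q$ be that of $(Y,w^0,(g^k+\ell_kf_k)_k)$. The shifts can be recovered successively from the shifted vectors. The chain rule for relative entropy thus gives $\mathrm{KL}(\mathsf Q\|\mathsf P)=\frac12\sum_k\ell_k^2\le CN_s$.

By Step 2 and (11), the event $F$ that the return vector passes has $\mathsf Q(F)\ge1/2$. The data processing inequality gives $\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\mathsf Q(F)\log(1/\mathsf P(F))-\log2$. Hence $\mathsf P(F)\ge e^{-CN_s}$. □

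Suppose that $C_\alpha\log T\le d\le\kappa T$. For $c\le\kappa/d$ the FD probability is $e^{-\Theta(N)}$, and for $c\ge C_\alpha/d$ it is at least $1-\alpha$. Within this range, more data do not permit a radius of larger order. They reduce the estimation error and the implied margin by the same factor $T^{-1/2}$.

The last result shows that the safe regime is not vacuous, and that the first-order restrictions are needed.

**Proposition 4.** *In the Gaussian setting above, without Assumption 2, let $T\ge C_\alpha$.*

1. *Let $\theta$ be a trade with $\|\theta\|=1$, mean $\rho>0$, and zero covariance with $Y$. If $s\le c$ and $\rho\ge C_\alpha\big(s+\log T/\sqrt{sT}\big)$, then $s\theta\in\mathcal H_T(c)$ with probability at least $1-\alpha$.*
2. *Suppose that (2) is replaced by the second-order restrictions $D_T(v_z,h)\ge0$ for all $z\ge a$. If $d\ge C_\alpha$, then FD has probability at least $1-\alpha$ for every $c>0$.*

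*Proof.* 1. Since $\rho\le1$, $s$ is small. The return is $\sigma V_t+s\rho$, where $1\le\sigma\le1+s^2$ and the pairs $(Y_t,V_t)$ satisfy the hypothesis of Lemma 3 with $\eta=2s$. Apply part (i) with $v=s\rho/4$. With probability at least $1-C/T$,
$$\sigma V_{(i)}+s\rho\ge Y_{(i)}-Rs^2+s\rho/2\ge Y_{(i)}\qquad\text{whenever }|Y_{(i)}|\le R,$$
and some $Y_t$ lies in $(b+1,R]$. For $z\in[a,b+1]$, use this at the first rank with $Y_{(i)}>z$ to get $G_{s\theta}(z)\ge0$.

The remaining inequalities follow from part (ii) with $x=s\rho$. Replacing $V_t$ by $\sigma V_t$ there changes each average by at most $s^2T^{-1}\sum_t|V_t|$. With probability at least $1-C/T$, this is at most $2s^2\le\kappa x$.

2. Apply (12) to all of $H_0$ with the vector $f_1$. This gives a trade $\theta$ with sample returns $g_t+(\chi-\nu)/\sqrt T$, where $g$ is independent of $(Y_t)$. Order the observations by $Y_t$. Let $S_i$ be the partial sums of these returns, and put $i_a:=\#\{t:Y_t<a\}$.

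By Kolmogorov's inequality, the partial sums of $g$ exceed $-\sqrt{3T/\alpha}$ with probability at least $1-\alpha/3$. For large $T$ and $d$, the events $i_a\ge\kappa T$ and $\chi-\nu>\kappa^{-1}\sqrt{3/\alpha}$ each have probability at least $1-\alpha/3$. On the intersection, $S_i>0$ for all $i\ge i_a$.

For all sufficiently small $s>0$ and all $z\ge a$, the number $T\,D_T(v_z,s\theta)$ is a convex combination of the $sS_i$ with $i\ge i_a$. So $s\theta$ is feasible. In the population it adds independent centered noise to the benchmark, so $D(v_b,s\theta)<0$. □

At a safe radius of order $1/d$, part 1 admits a trade once its information ratio exceeds a multiple of $1/d+\sqrt{d/T}\log T$. For comparison, the best of $d$ pure noise trades and their combinations has a sample mean of order $\sqrt{d/T}$ per unit of tracking error.

### 3.4 Discussion

The results give a qualified positive answer to the question of [1]. A norm constraint does control False Dominance, through its interaction with first-order sample restrictions. This has two costs. The program is no longer convex, and the attainable utility gain is at most $c$.

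Some limits should be noted. The lower bounds concern the existence of a falsely dominant portfolio in the full ball, and a particular criterion need not select it. They are proved only for Gaussian returns. For general laws, the sufficient radius in Proposition 1 is smaller than the Gaussian critical radius by a factor $\log T$, and it is open how much of that factor is necessary. The constants have not been optimized, so a practical choice of $c$ would require calibration. Returns with only polynomial moments are not covered.
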